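\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On bounds for the mode of normal variance-mean mixtures over generalized gamma convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-15mm}

\begin{abstract}
Gaunt and Merkle used inequalities for modified Bessel functions to bound the mode of the generalized hyperbolic (GH) distribution. We show that their two-sided inequality, once written in terms of the mixing density, holds with the same constants for every normal variance-mean mixture whose mixing density is hyperbolically completely monotone. The lower bound remains valid when the mixing law is any non-degenerate generalized gamma convolution, and in this class we prove a sharp upper bound in terms of the harmonic mean of the mixing law. The constants are best possible, and the latter two bounds can fail for self-decomposable mixing laws. For the GH distribution itself, with $\beta,\gamma,\delta>0$, we strictly improve the bounds of Gaunt and Merkle on both sides for all $\lambda\ne1,2$, the two values at which their bounds are exact. For $\lambda>2$ and for $\lambda\le1/2$, we gain an order of accuracy in each of the limits $|\lambda|\to\infty$ and $\delta\to\infty$.
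\end{abstract}

\noindent{\bf Keywords:} Normal variance-mean mixture; generalized hyperbolic distribution; generalized gamma convolution; hyperbolic complete monotonicity; mode; inequality

\noindent{\bf AMS 2020 Subject Classification:} Primary 60E05; 60E15; Secondary 60E07; 33C10

\section{Introduction}

Let $W$ be a positive random variable with probability density function (PDF) $f$, and let $N$ be an independent standard normal random variable. The normal variance-mean mixture $X=\beta W+\sqrt{W}N$ (see \cite{bks}) has PDF
\begin{equation}\label{pdf}
p(x)=\int_0^\infty\frac{1}{\sqrt{2\pi u}}\exp\Big(-\frac{(x-\beta u)^2}{2u}\Big)f(u)\dd u,\quad x\in\mathbb{R}.
\end{equation}
We take $\beta>0$ throughout, as negative $\beta$ and location and scale parameters are covered by an affine change of variable. Yu \cite[Theorem 1 and its proof]{yu} showed that if $f$ is unimodal then $p$ is unimodal with a unique mode $M\ge0$, and that $M=0$ if $f$ decreases on $(0,\infty)$. Our concern is with the location of $M$.

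The best known example is the generalized hyperbolic (GH) distribution $GH(\lambda,\alpha,\beta,\delta,0)$ of \cite{bn}. Here $W$ is generalized inverse Gaussian (GIG):
\begin{equation}\label{gig}
f(w)\propto w^{\lambda-1}\e^{-(\delta^2/w+\gamma^2w)/2},\quad w>0,\qquad\gamma=\sqrt{\alpha^2-\beta^2}.
\end{equation}
The case $\delta=0$, in which $W$ is gamma distributed, is the variance-gamma (VG) distribution. For $\gamma>0$, put
\begin{align}
m_c&=\frac{1}{\gamma^2}\Big[\lambda-1+c+\sqrt{(\lambda-1+c)^2+\delta^2\gamma^2}\Big],\label{mgig}\\
\overline m&=\frac{1}{\gamma^2}\Big[\lambda-1+\sqrt{(\lambda-1)^2+\delta^2\gamma^2+(3-2\lambda)\gamma^2/\alpha^2}\Big].\nonumber
\end{align}
The main theorem of Gaunt and Merkle \cite[Theorem 2.1]{gm} asserts that, for $\delta>0$ and $\lambda\in\mathbb{R}$,
\begin{equation}\label{gm1}
\beta m_{-1/2}<M<\beta m_{1/2},
\end{equation}
where the constants $\pm1/2$ are best possible. It also gives the refinements
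\begin{equation}\label{gm2}
M<\beta m_0\quad(\lambda>1),\qquad M>\beta\overline m\quad(\lambda>2),
\end{equation}
which become equalities at $\lambda=1$ and $\lambda=2$, respectively, and are reversed below these values. The conjectures of \cite{gm} on the median have since been proved by Gaunt and Ouimet \cite{go}. For the mode, both \cite{go} and the review \cite{fgs} rely on the bounds of \cite{gm}, and we know of no later improvement.

The proof of (\ref{gm1}) in \cite{gm} uses the explicit form of the GH density and bounds for ratios of modified Bessel functions. For most other mixing laws the integral (\ref{pdf}) has no such form, and often $f$ has none either. Our starting point is that (\ref{mgig}) is the mode of the function $w^cf(w)$. With this as the definition of $m_c$, inequality (\ref{gm1}) makes sense for other mixing laws, and we may ask how widely it holds.

We answer this question for the following classes of non-degenerate laws on $(0,\infty)$:
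\[
\{\text{laws with an HCM density}\}\subset\{\text{GGCs}\}\subset\{\text{self-decomposable laws}\}.
\]
Here HCM stands for hyperbolically completely monotone, and a generalized gamma convolution (GGC) is a weak limit of finite sums of independent gamma random variables; see \cite{bondesson} and Appendix \ref{appa}. The first class contains the GIG, lognormal and beta prime laws. The second also contains the positive stable and tempered stable laws, and is closed under convolution.

In Theorem \ref{thmmix} we prove (\ref{gm1}) for every HCM mixing density, and we prove that
\begin{equation}\label{introggc}
\beta m_{-1/2}<M<\frac{\beta}{\E[W^{-1}]}
\end{equation}
for every non-degenerate GGC mixing law. (If $M=0$, the inequalities need not be strict.) The upper bound in (\ref{gm1}) does not extend to all GGCs, and neither bound in (\ref{introggc}) extends to all self-decomposable laws. The theorem also covers the case in which $W^\kappa$ has an HCM density for some $\kappa\ge1$, where the best constants are $\pm\kappa/2$. Corollary \ref{cormean} bounds the difference between the mean and the mode for GGCs with an exponential moment.

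We then return to the GH distribution. Theorem \ref{thmgh} strictly improves (\ref{gm1}) and (\ref{gm2}) on both sides whenever $\gamma,\delta>0$ and $\lambda\ne1,2$, and it identifies the best bounds that are linear in $\beta$ for each fixed $\lambda,\gamma,\delta$. The VG case is recorded in Corollary \ref{corvg}.

The key to (\ref{introggc}) is a shape property of GGC densities (Lemma \ref{lemshape}), which limits how they can cross gamma densities. Its proof combines a closure theorem of Bondesson \cite{bondesson} with the factorisation of a GGC into a mixture of exponentials and a sum of exponentials. We borrow this use of the factorisation from the work of Simon \cite{simon} and Kwa\'snicki \cite{kwasnicki} on bell-shaped densities. Crossing arguments were earlier applied to (\ref{pdf}) in \cite{yu}, and the device of varying $\beta$ with the mixing law held fixed is used for the median in \cite{go}.

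\section{Inequalities for the mode of normal variance-mean mixtures}

Let $a\ge0$ be the left endpoint of the support of $W$. The densities to which our bounds apply are positive and smooth on $(a,\infty)$, and we set $f=0$ on $(0,a]$. Define
\begin{equation}\label{mdef}
\xi(w)=\frac{wf'(w)}{f(w)},\qquad m_c=\sup\{w>a:\xi(w)+c\ge0\},
\end{equation}
with $\sup\emptyset=a$. For the density (\ref{gig}) we have $\xi(w)=\lambda-1+(\delta^2/w-\gamma^2w)/2$, so that (\ref{mdef}) agrees with (\ref{mgig}).

We first express the sign of $p'$ in a form that does not involve $\beta$. Let $\phi(v)=v^{-1/2}-v^{-3/2}$. For a locally integrable function $h$ on $(0,\infty)$, $w>0$ and $B>1$, put
\begin{equation}\label{Ddef}
D_h(w,B)=\int_{1/B}^Bh(wv)\phi(v)\dd v=\int_1^B\big[h(wv)-h(w/v)\big]\phi(v)\dd v.
\end{equation}
The two forms agree because $v^{-2}\phi(1/v)=-\phi(v)$.

\begin{lemma}\label{lemsign}
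Let $f$ be a unimodal PDF on $(0,\infty)$ and let $w>0$.

\noindent(i) If $D_f(w,B)>0$ for all $B>1$, then $M>\beta w$. If $D_f(w,B)<0$ for all $B>1$, then $M<\beta w$.

\noindent(ii) If $\E[W^{-3/2}]<\infty$, then $M/\beta\to\E[W^{-1/2}]/\E[W^{-3/2}]$ as $\beta\downarrow0$.

\noindent(iii) If $f'(w)$ exists and is non-zero, then $M-\beta w$ has the sign of $f'(w)$ for all large $\beta$.
\end{lemma}

\begin{proof}
Let $k(v)=\exp(-\beta^2w(v-1)^2/(2v))$, so that $k(v)=k(1/v)$. Differentiating (\ref{pdf}) and substituting $u=wv$ gives
\begin{equation}\label{pprime}
\frac{\sqrt{2\pi}}{\beta\sqrt w}\,p'(\beta w)=\int_0^\infty f(wv)\phi(v)k(v)\dd v=\int_1^\infty\big[f(wv)-f(w/v)\big]\phi(v)k(v)\dd v.
\end{equation}
As $p$ is unimodal, $M-\beta w$ has the sign of (\ref{pprime}) whenever the latter is non-zero.

The function $k$ decreases strictly to $0$ on $[1,\infty)$. By Fubini's theorem, (\ref{pprime}) is therefore equal to $\int_1^\infty D_f(w,B)|k'(B)|\dd B$, which gives (i). As $\beta\downarrow0$, dominated convergence shows that (\ref{pprime}) tends to $w^{-1/2}\E[W^{-1/2}]-w^{1/2}\E[W^{-3/2}]$. Since $w$ is arbitrary, this gives (ii).

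For (iii), the bracket in (\ref{pprime}) has the sign of $f'(w)$ on some interval $(1,v_2)$. Fix $v_1\in(1,v_2)$. The ratio $k(v)/k(v_1)$ is at least $1$ on $(1,v_1)$, and for $v\ge v_2$ it decreases to $0$ as $\beta\to\infty$. Hence the contribution of $(1,v_2)$ dominates for large $\beta$.
\end{proof}

We shall compare $f$ with the functions
\[
g_n(v)=(v\e^{1-v})^n,\qquad\tilde g_n(v)=v^{1/2}g_n(v),\qquad n>0,
\]
which are multiples of gamma densities. We have $g_n'(v)=-n(1-1/v)g_n(v)$. Also, $g_n(1/v)>g_n(v)$ for $v>1$, because $v-1/v>2\log v$. It follows that
\begin{equation}\label{gzero}
\int_0^\infty(1-1/v)g_n(v)\dd v=0,
\end{equation}
and that, for all $B>1$,
\begin{equation}\label{gsign}
D_{g_n}(1,B)<0,\qquad D_{\tilde g_n}(1,B)=\frac{g_n(1/B)-g_n(B)}{n}>0.
\end{equation}

Recall that a function $\eta$ on an interval is quasi-convex if $\eta(x_2)\le\max\{\eta(x_1),\eta(x_3)\}$ whenever $x_1<x_2<x_3$. Equivalently, there is no level $y$ for which $\eta-y$ takes the strict signs $-,+,-$ in this order.

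\begin{lemma}\label{lemshape}
Let $f$ be the PDF of a non-degenerate GGC. Then, for every $n\ge0$, the function $f'(w)/f(w)-n/w$ is quasi-convex on $(a,\infty)$.
\end{lemma}

\begin{proof}
\emph{Step 1.} For a fixed $n$, it is enough to treat finite sums of independent gamma random variables. Indeed, suppose that $f'-(y+n/w)f$ has the signs $-,+,-$ at three points of $(a,\infty)$. Take smooth functions $\varphi_1,\varphi_2,\varphi_3\ge0$ with small disjoint supports around these points. The integrals
\[
\int\varphi_i\,\big(f'-(y+n/w)f\big)\dd w=-\int\big(\varphi_i'+(y+n/w)\varphi_i\big)f\dd w,\quad i=1,2,3,
\]
then have the signs $-,+,-$, and the right-hand side is continuous under weak convergence. So the assertion also fails for some finite sum.

\emph{Step 2.} Let $n=0$ and let $W$ be a finite sum. Its Thorin measure $U$ (see (\ref{thorin})) has finitely many atoms, with total mass $u$, say. For each integer $j$ with $1\le j<u$, let $t_j$ be the least $t$ for which $U((0,t])>j$, and put
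\[
V(t)=U((0,t])-\#\{j:t_j\le t\}.
\]
Then $0\le V\le1$, $V$ vanishes near $0$, and $V$ is a positive constant for large $t$. Since $\log(1+s/t)=\int_t^\infty(x^{-1}-(x+s)^{-1})\dd x$, we have
\[
\E[\e^{-sW}]=\exp\bigg(-\int_0^\infty\Big(\frac1t-\frac1{t+s}\Big)V(t)\dd t\bigg)\prod_j\frac{t_j}{t_j+s}.
\]
By property (P3) of Appendix \ref{appa}, $f$ is the convolution of a completely monotone PDF with finitely many exponential PDFs. A completely monotone PDF is log-convex, so its logarithmic derivative is quasi-convex. It remains to show that convolution with an exponential PDF preserves this property.

Let $g$ be a positive smooth PDF on $(0,\infty)$ with $g'/g$ quasi-convex. Put $h(w)=t\e^{-tw}\int_0^w\e^{tx}g(x)\dd x$ and $\psi=h'/h$. Then $\psi=tg/h-t$, and so
\begin{equation}\label{chase}
\psi'=\frac{tg}{h}\Big(\frac{g'}{g}-\psi\Big).
\end{equation}
Suppose that $\psi-y$ has the signs $-,+,-$ at $x_1<x_2<x_3$. Since $h(0+)=0$, the function $\psi$ is unbounded above near $0$, so $\psi(x_0)>y$ for some $x_0<x_1$. For $i=1,2,3$, apply the mean value theorem between $x_i$ and the last zero of $\psi-y$ in $(x_{i-1},x_i)$. This gives points $v_1<v_2<v_3$ at which both $\psi-y$ and $\psi'$ have the signs $-,+,-$. By (\ref{chase}), $g'/g-y$ has these signs too, a contradiction. With Step 1, this proves the case $n=0$ for all non-degenerate GGCs.

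\emph{Step 3.} Let $n>0$ and let $W$ again be a finite sum. The function in question is the logarithmic derivative of $w^{-n}f(w)$. If $n<u$, then $\E[W^{-n}]<\infty$, because $\E[\e^{-sW}]=O(s^{-u})$ as $s\to\infty$. By (P2), $w^{-n}f(w)$ is then a multiple of a GGC density, and Step 2 applies. If $n\ge u$, then by (P1) $w^{-n}f(w)$ is the product of $w^{u-1-n}$ and a completely monotone function, and is thus log-convex. Step 1 completes the proof.
\end{proof}

\begin{lemma}\label{lemsupport}
Let $f$ be the PDF of a non-degenerate GGC, let $c\le0$, and put $F(w)=w^cf(w)$. Then $m_c<\infty$, $F$ is non-decreasing on $(0,m_c]$, and $F'<0$ on $(m_c,\infty)$. If $m_c>a$, then there is an $n>0$ for which $F(m_cv)/g_n(v)$ is non-decreasing in $v\in(0,\infty)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemshape}, $\eta=F'/F$ is quasi-convex, so $\{\eta<0\}$ is an open interval. This interval is non-empty and unbounded, because $F$ is positive on $(a,\infty)$ and integrable at infinity. It is therefore $(m_c,\infty)$, which proves the first assertion.

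Suppose that $m_c>a$, and rescale $W$ so that $m_c=1$. Then $\eta(1)=0$ and $n_0:=-\eta'(1)\ge0$. For every $n\ge0$, the function $\eta_n(v)=\eta(v)-n(1/v-1)$ is quasi-convex by Lemma \ref{lemshape}, and it satisfies $\eta_n(1)=0$ and $\eta_n'(1)=n-n_0$.

If $n>n_0$, then $\eta_n$ is negative just to the left of $1$, so quasi-convexity forces $\eta_n\ge0$ on $(1,\infty)$. Letting $n\downarrow n_0$ gives $\eta_{n_0}\ge0$ on $(1,\infty)$. As $\eta<0$ there, $n_0>0$. If $0\le n<n_0$, then $\eta_n$ is negative just to the right of $1$, so $\eta_n\ge0$ on $(a,1)$. Letting $n\uparrow n_0$, we conclude that $(\log(F/g_{n_0}))'=\eta_{n_0}\ge0$ on all of $(a,\infty)$. Since $F=0$ on $(0,a]$, the proof is complete.
\end{proof}

\subsection{The mode under GGC and HCM mixing}

\begin{theorem}\label{thmmix}
Let $M$ be the mode of $X=\beta W+\sqrt WN$, where $\beta>0$, and let $m_c$ be given by (\ref{mdef}).

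\vspace{2mm}

\noindent(i) If the law of $W$ is a non-degenerate GGC, then, with $1/\infty=0$,
\begin{equation}\label{ggc}
\beta m_{-1/2}\le M\le\frac{\beta}{\E[W^{-1}]}.
\end{equation}
Both inequalities are strict if $M>0$.

\vspace{2mm}

\noindent(ii) If $W^\kappa$ has an HCM density for some $\kappa\ge1$, then
\begin{equation}\label{hcm}
\beta m_{-\kappa/2}\le M\le\beta m_{\kappa/2},
\end{equation}
where $m_{\kappa/2}$ may be infinite. Both inequalities are strict if $M>0$.

\vspace{2mm}

\noindent(iii) For each $\kappa\ge1$, the index $-\kappa/2$ in (\ref{hcm}) cannot be increased and the index $\kappa/2$ cannot be decreased. In (\ref{ggc}), the index $-1/2$ cannot be increased and the upper bound cannot be multiplied by a constant less than $1$.

\vspace{2mm}

\noindent(iv) There is no constant $c$ such that $M\le\beta m_c$ for all non-degenerate GGCs. Each inequality in (\ref{ggc}) fails for some self-decomposable $W$ and some $\beta>0$.
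\end{theorem}

\begin{proof}
(i) \emph{The lower bound.} Write $m=m_{-1/2}$. If $m=0$ there is nothing to prove. If $m=a>0$, then $f(m/v)=0$ for $v>1$, so $D_f(m,B)>0$ for all $B>1$. If $m>a$, then Lemma \ref{lemsupport} gives an $n>0$ for which $f(mv)/\tilde g_n(v)$ is non-decreasing. Hence $(f(mv)-f(m)\tilde g_n(v))\phi(v)\ge0$ for all $v>0$, and by (\ref{gsign})
\begin{equation}\label{lowcomp}
D_f(m,B)\ge f(m)D_{\tilde g_n}(1,B)>0,\quad B>1.
\end{equation}
In both cases $M>\beta m$, by Lemma \ref{lemsign}.

\emph{The upper bound.} Let $H=1/\E[W^{-1}]$. If $m_0=0$, then $f$ is decreasing and $M=0$. So assume that $m_0>0$. By Lemma \ref{lemsign}, it suffices to show that $H>0$ and that $D_f(H,B)<0$ for all $B>1$.

We first compare $m_0$ with $H$. If $m_0=a$, then clearly $m_0<H$. If $m_0>a$, then Lemma \ref{lemsupport} gives an $n>0$ such that
\[
\big(f(m_0v)-f(m_0)g_n(v)\big)(1-1/v)\ge0,\quad v>0.
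\]
The inequality for $v<1$ shows that $\E[W^{-1}]<\infty$. On integrating and using (\ref{gzero}), we obtain $1-m_0\E[W^{-1}]\ge0$, that is, $m_0\le H$. Equality holds only if $f(m_0v)\equiv f(m_0)g_n(v)$, and then $D_f(H,B)<0$ by (\ref{gsign}).

We may therefore assume that $m_0<H$, and rescale $W$ so that $H=1$. Then
\begin{equation}\label{fzero}
\int_0^\infty(1-1/v)f(v)\dd v=0,\qquad f'<0\ \text{ on }[1,\infty).
\end{equation}
Fix $B>1$. Let $\omega(v)=v^{-1/2}$ on $(1/B,B)$ and $\omega(v)=0$ elsewhere, so that
\[
D_f(1,B)=\int_0^\infty(1-1/v)f(v)\omega(v)\dd v.
\]
We distinguish three cases.

\emph{Case 1: $f(1/B)\ge f(1)$.} By unimodality, $f\ge f(1)$ on $[1/B,1]$, whilst $f<f(1)$ on $(1,B]$. Thus $D_f(1,B)<0$, by the second form in (\ref{Ddef}).

\emph{Case 2: $f(1/B)=0$.} Here $1/B\le a$, so $(1-1/v)(\omega(v)-1)<0$ for all $v>a$ with $v\ne1$. By (\ref{fzero}), $D_f(1,B)=\int_0^\infty(1-1/v)f(v)(\omega(v)-1)\dd v<0$.

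\emph{Case 3: $0<f(1/B)<f(1)$.} As $0<g_1(1/B)<1$, we can choose $n>0$ with $f(1/B)=f(1)g_n(1/B)$. The ratio $Q=f/(f(1)g_n)$ then satisfies $Q(1/B)=Q(1)=1$. By Lemma \ref{lemshape}, $Q'/Q$ is quasi-convex on $(a,\infty)$, and by (\ref{fzero}) it is negative at $1$. So $Q$ is strictly decreasing on an open interval containing $1$, and non-decreasing on each side of that interval. Since $Q(1/B)=Q(1)$, the point $1/B$ lies to the left of the interval. Consequently there is a $b\in(1,\infty]$ such that
\[
Q\le1\ \text{ on }(0,1/B]\cup[1,b),\qquad Q\ge1\ \text{ on }[1/B,1]\cup[b,\infty).
\]
The function $\Delta(v)=(1-1/v)(f(v)-f(1)g_n(v))$ is therefore non-positive on $(1/B,b)$ and non-negative elsewhere. Its integral is zero, by (\ref{gzero}) and (\ref{fzero}).

Now $\omega$ vanishes on $(0,1/B]$ and is non-increasing on $(1/B,\infty)$. With $\omega(\infty)=0$, it follows that $\omega\ge\omega(b)$ on $(1/B,b)$ and $\omega\le\omega(b)$ elsewhere. Hence
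\[
D_f(1,B)-f(1)D_{g_n}(1,B)=\int_0^\infty\Delta(v)\big(\omega(v)-\omega(b)\big)\dd v\le0,
\]
and $D_f(1,B)<0$ by (\ref{gsign}).

\vspace{2mm}

\noindent(ii) We can write $f(w)=h(w^\kappa)$, where $h$ is an HCM function. As $f$ is integrable, $h$ is not a power function. By (\ref{hcmel}), $\zeta(x)=xh'(x)/h(x)$ is convex and $\zeta'<0$. In particular, $\xi(w)=\kappa\zeta(w^\kappa)$ is strictly decreasing and $f$ is unimodal. We claim that
\begin{equation}\label{claim}
\xi(m)=\kappa/2\quad\Longrightarrow\quad D_f(m,B)>0\ \text{ for all }B>1.
\end{equation}
The proof will use only that $h$ is HCM and is not a power function.

Rescale so that $m=1$, and let $n=-\zeta'(1)>0$. By convexity, $\zeta(x)\ge1/2+n(1-x)$, which says that $h/\tilde g_n$ is non-decreasing. As in (\ref{lowcomp}), we get
\[
D_h(1,\e^T)=2\int_{-T}^Th(\e^t)\sinh(t/2)\dd t>0,\quad T>0.
\]
On the other hand,
\[
D_f(1,\e^T)=\frac2\kappa\int_{-\kappa T}^{\kappa T}h(\e^t)\sinh(t/2)\cdot\frac{\sinh(t/(2\kappa))}{\sinh(t/2)}\dd t.
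\]
The last factor is positive and even. It is non-increasing in $|t|$, because $\kappa\ge1$ and $x\coth x$ increases on $(0,\infty)$. Its restriction to $(-\kappa T,\kappa T)$ is thus a positive mixture of indicator functions of symmetric intervals, and (\ref{claim}) follows.

The function $f^*(w)=f(1/w)$ has the same form as $f$, since $h(1/x)$ is HCM. The function (\ref{mdef}) associated with it is $-\xi(1/w)$, and $D_{f^*}(1/m,B)=-D_f(m,B)$ by (\ref{Ddef}). Applying (\ref{claim}) to $f^*$ shows that $D_f(m,B)<0$ for all $B>1$ if $\xi(m)=-\kappa/2$.

By Lemma \ref{lemsign}, each inequality in (\ref{hcm}) now holds strictly when the corresponding bound lies in $(0,\infty)$. Integrability of $f$ excludes $m_{-\kappa/2}=\infty$, and the cases $m_{-\kappa/2}=0$ and $m_{\kappa/2}=\infty$ are trivial. If $m_{\kappa/2}=0$, then $f$ is decreasing and $M=0$.

\vspace{2mm}

\noindent(iii) Let $\tau=\pm\kappa$ and $W=G^{1/\tau}$, where $G$ is a gamma random variable with large shape $b$ and rate $1$. Then $W^\kappa=G^{\pm1}$ has an HCM density, and $\xi(w)=b\tau-1-\tau w^\tau$. By Lemma \ref{lemsign}(ii) and Stirling's formula,
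\[
\lim_{\beta\downarrow0}\Big(\frac M\beta\Big)^\tau=\bigg(\frac{\Gamma(b-\frac1{2\tau})}{\Gamma(b-\frac3{2\tau})}\bigg)^\tau=b-\frac1\tau-\frac12+o(1),\quad b\to\infty.
\]
So $\xi(M/\beta)$ can be made arbitrarily close to $\tau/2=\pm\kappa/2$. This proves the assertions about the indices; for (\ref{ggc}), take $\tau=1$. Finally, if $W=G$ and $b>1$, then Lemma \ref{lemsign}(iii) shows that $M/\beta\to b-1=1/\E[W^{-1}]$ as $\beta\to\infty$.

\vspace{2mm}

\noindent(iv) Let $W-a$ be standard exponential, with $a>\max\{c,0\}$. This is a GGC with $\xi(w)=-w$, so $m_c=m_{-1/2}=a$. By part (i), $M>\beta m_c$.

Next let $W$ have the generalized Dickman law, with no drift and L\'evy density $u/x$ on $(0,1)$. This law is self-decomposable, and hence unimodal \cite{yamazato}. On $(0,1]$ its PDF is $C_uw^{u-1}$, where $C_u$ is positive and continuous in $u>0$ \cite[Section 4.2]{abt}.

If $u>1$ is close to $1$, then $\E[W^{-1}]\ge C_u/(u-1)>2$. But $f'(1/2)>0$, so $M>\beta/2$ for large $\beta$, and the upper bound in (\ref{ggc}) fails. If $u>3/2$, then $m_{-1/2}\ge1$, whereas
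\[
\lim_{\beta\downarrow0}\frac M\beta=\frac{\E[W^{-1/2}]}{\E[W^{-3/2}]}\le\frac{(u-3/2)(C_u+1)}{C_u}.
\]
So the lower bound fails when $u$ is close to $3/2$ and $\beta$ is small.
\end{proof}

\begin{remark}
The GIG density is HCM, so (\ref{gm1}) is a special case of (\ref{hcm}) with $\kappa=1$. For gamma mixing, with $r=2\lambda>2$ and $\theta=\beta/\gamma^2$, inequality (\ref{ggc}) gives the VG bounds $\theta(r-3)<M<\theta(r-2)$ of \cite[Corollary 2.6]{gm}. The proof has also shown that the mode of a non-degenerate GGC is at most its harmonic mean.
\end{remark}

A GGC is often specified through its Laplace transform alone. As $\E[W^{-1}]=\int_0^\infty\E[\e^{-sW}]\dd s$, the following bounds require no knowledge of $f$.

\begin{corollary}\label{cormean}
Let $\beta>0$, and let the law of $W$ be a non-degenerate GGC whose Thorin measure is carried by $[t_0,\infty)$, where $t_0>0$. Then
\begin{equation}\label{meanmode}
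\beta\Big(\E[W]-\frac1{\E[W^{-1}]}\Big)\le\E[X]-M\le\frac{3\beta}{2t_0}.
\end{equation}
\end{corollary}

\begin{proof}
We have $\E[X]=\beta\E[W]$ and $\E[W]=a+\int t^{-1}U(\mathrm{d}t)<\infty$. In view of (\ref{ggc}), it suffices to show that $\E[W]-m\le3/(2t_0)$, where $m=m_{-1/2}$.

If $m=a$, then $w^{-1/2}f(w)$ decreases on $(a,\infty)$, so $f(w)\ge C(w-a)^{1/2}$ on $(a,a+1)$ for some $C>0$. Hence $\E[\e^{-s(W-a)}]\ge C's^{-3/2}$ for $s\ge1$, with $C'>0$. By (\ref{thorin}), the total mass of $U$ is at most $3/2$, and the claim follows.

Now let $m>a$. Put $j(x)=\int\e^{-tx}U(\mathrm{d}t)$ and $J(x)=\int_0^xj(y)\dd y$ for $x>0$, and $J(x)=0$ for $x\le0$. Then $J(\infty)=\E[W]-a$, and $J(\infty)-J(x)\le j(x)/t_0$ for $x>0$. Differentiating (\ref{thorin}) gives the standard equation $(w-a)f(w)=\int_0^wj(w-x)f(x)\dd x$. By Lemma \ref{lemsupport}, $f$ is non-decreasing on $(0,m]$, so $f(w)=\nu([a,w])$ for $a<w\le m$, where $\nu$ is a positive measure on $[a,m)$. The equation becomes
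\[
(w-a)f(w)=\int J(w-x)\,\nu(\mathrm{d}x),\quad a<w\le m.
\]
Apply Fatou's lemma to the left difference quotients at $w=m$. Since $mf'(m)=f(m)/2$, we get
\[
\int j(m-x)\,\nu(\mathrm{d}x)\le f(m)+(m-a)f'(m)\le\tfrac32f(m).
\]
Therefore
\[
(\E[W]-m)f(m)=\int\big(J(\infty)-J(m-x)\big)\,\nu(\mathrm{d}x)\le\frac{3f(m)}{2t_0}.\qedhere
\]
\end{proof}

For the VG distribution with $r>2$ we have $t_0=\gamma^2/2$, and the two sides of (\ref{meanmode}) are $2\theta$ and $3\theta$. These values were shown to be best possible in \cite[Corollary 2.6]{gm}.

\subsection{The mode of the generalized hyperbolic distribution}

For GIG mixing, more can be obtained from the Riccati equation for a ratio of modified Bessel functions. The comparison method that we use is that of \cite{rs,segura21}. Very accurate bounds for this ratio are also given in \cite{segura23,ss}, and we do not claim that the next lemma dominates them. It is designed to give a simple equation for the mode, with an error that is easy to estimate.

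Put $\ell=\lambda-1$, and let
\[
\chi_*=\frac{9\ell}{8\ell+1}\quad(\ell>0),\qquad\chi_*=0\quad(\ell\le0).
\]
For $z>0$, define
\[
R(z)=\frac{zK_{\ell+1/2}(z)}{K_{\ell-1/2}(z)},\qquad\Psi(z)=z^2-R(z)^2+2\ell R(z),\qquad G_\chi(y)=\frac{\ell y}{y-\ell+\chi}.
\]

\begin{lemma}\label{lembessel}
For $z>0$ and $\chi\in\{1,\chi_*\}$, we have $R(z)-\ell+\chi>0$. If $\ell<0$ or $\ell>1$, then
\[
G_{\chi_*}(R(z))<\Psi(z)<G_1(R(z)),\quad z>0.
\]
Both of these inequalities are reversed if $0<\ell<1$.
\end{lemma}

\begin{proof}
By (\ref{known}), $R>\max\{0,2\ell-1\}$, and $R(z)=z+O(1)$ as $z\to\infty$. Let $P=R-\ell+\chi$. If $\ell\le1$ then $\chi\ge\ell$, and if $\ell>1$ then $R>\ell$; so $P>0$. The Riccati equation (\ref{riccati}) gives
\[
zR'=R-\Psi,\qquad z\Psi'=2(R+1-\ell)\Psi-2\ell R.
\]
We have $G_\chi'(R)=\ell(\chi-\ell)/P^2$ and $R-G_\chi(R)=R(P-\ell)/P$. Hence $u=\Psi-G_\chi(R)$ satisfies $zu'=Au+E$, where
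\[
A=2(R+1-\ell)+\frac{\ell(\chi-\ell)}{P^2},\qquad E=\frac{\ell R}{P^3}\Big[2(1-\chi)P^2+(\ell-\chi)(P-\ell)\Big].
\]
As $z\to\infty$, we have $A=2z+O(1)$ and $u=O(z^2)$. We may therefore integrate from infinity, to obtain
\[
u(z)=-\int_z^\infty\frac{E(t)}{t}\exp\bigg(-\int_z^t\frac{A(s)}{s}\dd s\bigg)\dd t.
\]
The square bracket in $E$ is equal to
\[
\begin{cases}
(\ell-1)(R-2\ell+1),&\chi=1,\\[2pt]
2(1-\ell)(P-2\ell)^2/(8\ell+1),&\chi=\chi_*,\ \ell>0,\\[2pt]
R(2R-3\ell),&\chi=\chi_*,\ \ell<0.
\end{cases}
\]
So $E$ has the sign of $\ell(\ell-1)$ when $\chi=1$. When $\chi=\chi_*$ it has the opposite sign, except that it may vanish on a bounded set. The lemma follows.
\end{proof}

\begin{theorem}\label{thmgh}
Let $M$ be the mode of $GH(\lambda,\alpha,\beta,\delta,0)$, where $\alpha>\beta>0$, and suppose that $\delta>0$ or $\lambda>1$. Let $w_1$ and $w_*$ be the largest real roots of the cubic
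\[
C_\chi(w)=(\gamma^2w^2-2\ell w-\delta^2)(\alpha^2w-\ell+\chi)+\ell w
\]
for $\chi=1$ and $\chi=\chi_*$, respectively.

\vspace{2mm}

\noindent(i) If $\lambda<1$ or $\lambda>2$, then
\begin{equation}\label{cubic}
\beta w_1<M<\beta w_*.
\end{equation}
Both inequalities are reversed for $1<\lambda<2$, and both become equalities for $\lambda=1,2$. Moreover,
\begin{equation}\label{compare}
\begin{cases}
m_{-1/2}<\overline m<w_1<w_*<m_0,&\lambda>2,\\
w_1<\min\{m_0,\overline m\},&1<\lambda<2,\\
m_0<w_1<w_*<\min\{m_{1/2},\overline m\},&\lambda<1.
\end{cases}
\end{equation}

\noindent(ii) Let $S=\sqrt{(\lambda-2)^2+\delta^2\gamma^2}$ and $T=\sqrt{(\lambda-1/2)^2+\delta^2\gamma^2}$. Then
\begin{align}
w_*-w_1&<\frac{\gamma^2}{(8\lambda-7)\alpha^4}\cdot\frac{(\lambda-1)(\lambda-2)}{S(S+1)}\le\frac{\gamma^2}{(8\lambda-7)\alpha^4},&&\lambda>2,\label{gap1}\\
\log\frac{w_*}{w_1}&<\frac{1-\lambda}{2T^3},&&\lambda\le1/2.\label{gap2}
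\end{align}

\noindent(iii) Fix $\lambda$ and $\gamma,\delta>0$, and let $\alpha=\sqrt{\beta^2+\gamma^2}$ vary with $\beta$. Then $M/\beta$ is strictly increasing in $\beta$ if $\lambda>1$, and strictly decreasing if $\lambda<1$. For $\lambda>1$,
\begin{equation}\label{linear}
\frac{\delta K_{\lambda-1/2}(\delta\gamma)}{\gamma K_{\lambda-3/2}(\delta\gamma)}<\frac M\beta<m_0,
\end{equation}
and both inequalities are reversed for $\lambda<1$. The left- and right-hand sides of (\ref{linear}) are the limits of $M/\beta$ as $\beta\downarrow0$ and $\beta\to\infty$, and the left-hand side exceeds $m_{-1/2}$.
\end{theorem}

\begin{proof}
(i) Under our hypotheses $M>0$ \cite[Corollary 1]{yu}. Let
\[
q(w)=\gamma^2w^2-2\ell w-\delta^2=-2w\xi(w),\qquad z_w=\alpha\sqrt{\delta^2+\beta^2w^2}.
\]
By (\ref{score}) and unimodality, $R(z_w)\le\alpha^2w$ for $w\ge M/\beta$, with equality at $w=M/\beta$. As $R(z)\to\infty$, for each $w\ge M/\beta$ there is a $z\ge z_w$ with $R(z)=\alpha^2w$; at $w=M/\beta$ we take $z=z_w$. Then
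\[
\Psi(z)\ge z_w^2-\alpha^4w^2+2\ell\alpha^2w=-\alpha^2q(w).
\]
With $P=\alpha^2w-\ell+\chi>0$, this gives
\[
\alpha^2C_\chi(w)=P\big(\alpha^2q(w)+G_\chi(\alpha^2w)\big)\ge P\big(G_\chi(R(z))-\Psi(z)\big),
\]
with equality at $w=M/\beta$. If $\Psi<G_\chi(R)$ everywhere, then $C_\chi>0$ on $[M/\beta,\infty)$, so the largest root is less than $M/\beta$. If $\Psi>G_\chi(R)$ everywhere, then $C_\chi(M/\beta)<0$, so the largest root is greater than $M/\beta$. Lemma \ref{lembessel} now yields (\ref{cubic}) and its reversal. For $\lambda=1$ both roots equal $m_0$, and for $\lambda=2$ both equal $\overline m$. These are the equality cases of (\ref{gm2}).

To prove (\ref{compare}), note that $\overline m$ is the larger solution of $\alpha^2q(w)=1-2\ell$. Also, if $\ell\ne0$, then every positive root $w$ of $C_\chi$ satisfies
\begin{equation}\label{root}
\alpha^2q(w)=-G_\chi(\alpha^2w),\qquad\xi(w)=\frac{\ell}{2(\alpha^2w-\ell+\chi)}.
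\end{equation}

Let $\ell>1$. Since $\gamma<\alpha$, we have $\alpha^2\overline m>\gamma^2\overline m>\ell+S\ge2\ell-1$. Hence $\xi(\overline m)=(2\ell-1)/(2\alpha^2\overline m)<1/2$ and $\alpha^2C_1(\overline m)=(1-\ell)(\alpha^2\overline m-2\ell+1)<0$. Thus $m_{-1/2}<\overline m<w_1$. On $[m_0,\infty)$ we have $q\ge0$ and $\alpha^2w>\ell$, so $C_{\chi_*}>0$ there and $w_*<m_0$.

Let $0<\ell<1$. Then $y=\alpha^2w_1>\alpha^2M/\beta=R(z_{M/\beta})>\max\{0,2\ell-1\}$, which implies that $G_1(y)>\max\{0,2\ell-1\}$. By (\ref{root}), $\alpha^2q(w_1)<\min\{0,1-2\ell\}$, and so $w_1<\min\{m_0,\overline m\}$.

Let $\ell<0$. Both roots are positive, because $C_\chi(0)<0$. By (\ref{root}), $-1/2<\xi<0$ at both roots, so they lie in $(m_0,m_{1/2})$. Also $\alpha^2q(w_*)<-\ell<1-2\ell$, so $w_*<\overline m$.

\vspace{2mm}

\noindent(ii) Let $\ell>1$. Put $d=w_*-w_1$, $t=\alpha^2/\gamma^2>1$, $P_1=\alpha^2w_1-\ell+1$ and $P_*=\alpha^2w_*-\ell+\chi_*$. Since $\chi_*>1$ and $\gamma^2w_1>\gamma^2\overline m>\ell+S$, we have $P_*>P_1>t(1+S)$. Using $-2\xi'\ge\gamma^2$ and (\ref{root}),
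\[
\gamma^2d\le2\big(\xi(w_1)-\xi(w_*)\big)=\frac{\ell(P_*-P_1)}{P_1P_*}<\frac{\ell(t\gamma^2d+\chi_*-1)}{t^2(1+S)^2}.
\]
As $\ell t\le t^2(1+S)$, it follows that
\[
\gamma^2d\,t^2S(1+S)<\ell(\chi_*-1)=\frac{\ell(\ell-1)}{8\ell+1}.
\]
This is the first inequality in (\ref{gap1}). The second holds because $S\ge\lambda-2$.

Let $\ell\le-1/2$. On $[w_1,w_*]$ we have $\ell-\xi<\ell+1/2\le0$, and so
\[
-w\xi'(w)=\tfrac12(\gamma^2w+\delta^2/w)=\sqrt{(\ell-\xi(w))^2+\delta^2\gamma^2}\ge T.
\]
Integrating and using (\ref{root}),
\[
T\log\frac{w_*}{w_1}\le\frac{|\ell|}{2}\bigg(\frac1{\alpha^2w_*+|\ell|}-\frac1{\alpha^2w_1+|\ell|+1}\bigg)<\frac{|\ell|}{2(\alpha^2w_1+|\ell|)^2}.
\]
Since $\alpha^2w_1+|\ell|>\gamma^2m_0-\ell=\sqrt{\ell^2+\delta^2\gamma^2}>T$, we obtain (\ref{gap2}).

\vspace{2mm}

\noindent(iii) The mixing density (\ref{gig}) is now fixed. Let $\ell\ne0$, and let $w$ be the value of $M/\beta$ at $\beta=\beta_1$, so that (\ref{pprime}) vanishes for this $w$ and $\beta_1$. We have
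\[
\log\frac{f(wv)}{f(w/v)}=2\ell\log v-\tfrac12(\gamma^2w-\delta^2/w)(v-1/v),
\]
and $\log v/(v-1/v)$ is strictly decreasing on $(1,\infty)$. Because the integral vanishes, the bracket in (\ref{pprime}) changes sign exactly once, from the sign of $\ell$ to the opposite sign. Replacing $\beta_1$ by $\beta_2>\beta_1$ multiplies $k$ by a strictly decreasing function on $(1,\infty)$. The integral then has the sign of $\ell$, and so does $M-\beta_2w$. This proves the monotonicity.

The two limits follow from parts (ii) and (iii) of Lemma \ref{lemsign} and the formula $\E[W^s]=(\delta/\gamma)^sK_{\lambda+s}(\delta\gamma)/K_\lambda(\delta\gamma)$. Finally, the left-hand side of (\ref{linear}) is $R(\delta\gamma)/\gamma^2$, which exceeds $m_{-1/2}$ by (\ref{known}).
\end{proof}

\begin{remark}
Let $\gamma,\delta>0$ and $\lambda\ne1,2$. By (\ref{compare}), together with (\ref{linear}) for the lower bound when $1<\lambda<2$, every bound in (\ref{gm1}) and (\ref{gm2}) is strictly improved, including the reversed ones.

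Suppose further that $\lambda>2$ or $\lambda\le1/2$, and let one of $|\lambda|$ and $\delta$ tend to infinity with the other parameters fixed. The relative width of the best interval given by (\ref{gm1}) and (\ref{gm2}) is then of order $|\lambda|^{-1}$ and $\delta^{-2}$, respectively. By (\ref{gap1}) and (\ref{gap2}), that of (\ref{cubic}) is $O(\lambda^{-2})$ and $O(\delta^{-3})$. We give no width estimate for $1/2<\lambda<2$.
\end{remark}

\subsection{The mode of the variance-gamma distribution}

When $\delta=0$ the cubic has a root at the origin, and the bounds involve only square roots. We use the parameters $r=2\lambda$, $\theta=\beta/\gamma^2$ and $\sigma=1/\gamma$, as in \cite{gm}.

\begin{corollary}\label{corvg}
Let $M$ be the mode of $\mathrm{VG}(r,\theta,\sigma,0)$, where $r>4$ and $\theta,\sigma>0$. Put $\epsilon=\sigma^2/(\theta^2+\sigma^2)$ and
\[
L(j)=\frac\theta2\Big[r-2+\epsilon j+\sqrt{(r-2-\epsilon j)^2-2\epsilon(r-2)}\Big].
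\]
Then
\begin{equation}\label{vg}
L\Big(\frac{r-4}{2}\Big)<M<L\Big(\frac{2(r-2)(r-4)}{4r-7}\Big),
\end{equation}
and the two bounds differ by less than $\theta\epsilon^2/(4r-7)$.
\end{corollary}

\begin{proof}
We have $\epsilon=\gamma^2/\alpha^2$ and $2\ell=r-2$. With $x=\gamma^2w$ and $j=\ell-\chi$, the non-zero roots of $C_\chi$ solve $(x-2\ell)(x-\epsilon j)+\epsilon\ell=0$. The roots $w_1$ and $w_*$ are positive by (\ref{compare}), and $\beta w=\theta x$. The result now follows from (\ref{cubic}) and (\ref{gap1}).
\end{proof}

For example, let $r=6$, $\theta=1$ and $\sigma^2=3$. The exact formula of \cite[Section 2.4]{gm} gives $M=\frac34(1+\sqrt{13})=3.45416\ldots$. The best bounds of \cite{gm} give $3.322<M<4$, whereas (\ref{vg}) gives $3.443<M<3.45422$.

\subsection{Further results and comments}

We illustrate Theorem \ref{thmmix} with two mixing laws outside the GIG family. The beta prime density $f(w)\propto w^{b-1}(1+w)^{-b-d}$ is HCM, so both (\ref{ggc}) and (\ref{hcm}) apply. For $b>3/2$ and $d>0$, they give
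\[
\frac{b-3/2}{d+3/2}<\frac M\beta<\min\Big\{\frac{b-1}{d},\frac{b-1/2}{d+1/2}\Big\}.
\]
The normal tempered stable distribution arises when $\E[\e^{-sW}]=\exp(At_0^\rho-A(t_0+s)^\rho)$, with $A,t_0>0$ and $0<\rho<1$. This is a GGC whose Thorin measure has a density proportional to $(t-t_0)^{\rho-1}$ on $(t_0,\infty)$. By Corollary \ref{cormean},
\[
A\rho t_0^{\rho-1}-\frac{3}{2t_0}\le\frac M\beta\le\bigg(\int_{t_0}^\infty\e^{A(t_0^\rho-t^\rho)}\dd t\bigg)^{-1}.
\]

The bounds carry over to higher dimensions by a reduction due to Yu \cite[proof of Theorem 2]{yu}. Let $\boldsymbol X=\boldsymbol\beta W+\sqrt W\boldsymbol N$, where $\boldsymbol N$ is standard normal in $\mathbb{R}^d$ and $\boldsymbol\beta\ne\boldsymbol0$. Suppose that the law of $W$ is a non-degenerate GGC with $\E[W^{-(d-1)/2}]<\infty$. The mode of $\boldsymbol X$ is $t\boldsymbol\beta$, where $t|\boldsymbol\beta|$ is the mode of the univariate mixture with parameter $|\boldsymbol\beta|$ and mixing density proportional to $w^{-(d-1)/2}f(w)$. By (P2), this is again a GGC density, and so
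\[
m_{-d/2}\le t\le\frac{\E[W^{-(d-1)/2}]}{\E[W^{-(d+1)/2}]}.
\]
If $f$ is HCM, we also have $t\le m_{1-d/2}$.

\appendix

\section{Generalized gamma convolutions and HCM functions}\label{appa}

Unless another source is given, the facts below can be found in \cite{bondesson}. The law of $W$ is a GGC if and only if
\begin{equation}\label{thorin}
\E[\e^{-sW}]=\exp\bigg(-as-\int_{(0,\infty)}\log\Big(1+\frac st\Big)U(\mathrm{d}t)\bigg),\quad s\ge0,
\end{equation}
where $a\ge0$ and the Thorin measure $U$ is a non-negative measure for which the integral is finite. Every GGC is self-decomposable, and hence unimodal \cite{yamazato}. If $U\ne0$, its support is $[a,\infty)$.

\vspace{2mm}

\noindent(P1) If $U$ has finite total mass $u>0$, then $f(w)=(w-a)^{u-1}h(w-a)$ for $w>a$, where $h$ is completely monotone \cite[Theorem 4.1.1]{bondesson}.

\vspace{2mm}

\noindent(P2) If $f$ is a GGC density, $n\ge0$ and $\E[W^{-n}]<\infty$, then $w^{-n}f(w)/\E[W^{-n}]$ is a GGC density \cite[Theorem 6.2.4]{bondesson}.

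\vspace{2mm}

\noindent(P3) Let $V:(0,\infty)\to[0,1]$ be measurable, with $\int_0^1t^{-1}V(t)\dd t<\infty$ and $\int_1^\infty t^{-1}V(t)\dd t=\infty$. Then $\exp(-\int_0^\infty(t^{-1}-(t+s)^{-1})V(t)\dd t)$ is the Laplace transform of a completely monotone PDF. This is Steutel's theorem; see \cite[Theorem 51.12]{sato}.

\vspace{2mm}

If $U$ has infinite mass, then by (\ref{thorin}) the characteristic function decays faster than any power, so the density is smooth. Together with (P1) and unimodality, this shows that every non-degenerate GGC has a PDF that is positive and smooth on $(a,\infty)$.

A positive function $h$ on $(0,\infty)$ is HCM if, for each $u>0$, $h(uv)h(u/v)$ is a completely monotone function of $v+1/v$. If $h$ is HCM, then so are $h(1/x)$, $h(cx)$ for $c>0$, and $x^bh(x)$ for $b\in\mathbb{R}$. Every HCM density is a GGC density. The canonical representation of HCM functions \cite[Chapter 5]{bondesson} is equivalent to
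\begin{equation}\label{hcmel}
\frac{xh'(x)}{h(x)}=b-a_1x+\frac{a_2}{x}-\int\frac{x}{x+t}\,\Gamma_1(\mathrm{d}t)+\int\frac{1}{1+tx}\,\Gamma_2(\mathrm{d}t),
\end{equation}
where $b\in\mathbb{R}$, $a_1,a_2\ge0$, and $\Gamma_1,\Gamma_2$ are non-negative measures on $[1,\infty)$ that integrate $1/t$. The right-hand side is convex, and its derivative is strictly negative unless $h$ is a power function.

\section{Modified Bessel functions}

The modified Bessel function of the second kind is $K_\nu(z)=\int_0^\infty\e^{-z\cosh t}\cosh(\nu t)\dd t$, $z>0$. From the formulas $(z^{\pm\nu}K_\nu(z))'=-z^{\pm\nu}K_{\nu\mp1}(z)$ (see \cite{olver}), the ratio $R(z)=zK_{\ell+1/2}(z)/K_{\ell-1/2}(z)$ satisfies
\begin{equation}\label{riccati}
zR'=R^2-(2\ell-1)R-z^2.
\end{equation}
With $z=\alpha\sqrt{\delta^2+x^2}$ and $\ell=\lambda-1$, the GH density is proportional to $\e^{\beta x}z^{\ell+1/2}K_{\ell+1/2}(z)$. The same formulas give
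\begin{equation}\label{score}
\frac{p'(x)}{p(x)}=\beta-\frac{\alpha^2x}{R(z)},\quad x>0.
\end{equation}
Finally, for $\ell\in\mathbb{R}$ and $z>0$ (see \cite{ln,rs}),
\begin{equation}\label{known}
\ell-\tfrac12+\sqrt{(\ell-\tfrac12)^2+z^2}<R(z)<\ell+\tfrac12+\sqrt{(\ell+\tfrac12)^2+z^2}.
\end{equation}

\begin{thebibliography}{99}
\footnotesize

\bibitem{abt} Arratia, R., Barbour, A. D. and Tavar\'e, S. \emph{Logarithmic Combinatorial Structures: a Probabilistic Approach.} European Mathematical Society, 2003.

\bibitem{bn} Barndorff-Nielsen, O. E. Exponentially decreasing distributions for the logarithm of particle size. \emph{Proc. Roy. Soc. London A} {\bf353} (1977), 401--419.

\bibitem{bks} Barndorff-Nielsen, O. E., Kent, J. and S{\o}rensen, M. Normal variance-mean mixtures and $z$ distributions. \emph{Int. Stat. Rev.} {\bf50} (1982), 145--159.

\bibitem{bondesson} Bondesson, L. \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities.} Lecture Notes in Statistics 76, Springer, 1992.

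\bibitem{fgs} Fischer, A., Gaunt, R. E. and Sarantsev, A. The variance-gamma distribution: a review. arXiv:2303.05615.

\bibitem{gm} Gaunt, R. E. and Merkle, M. On bounds for the mode and median of the generalized hyperbolic and related distributions. \emph{J. Math. Anal. Appl.} {\bf493} (2021), Article 124508.

\bibitem{go} Gaunt, R. E. and Ouimet, F. Bounds for the median of the generalized hyperbolic and related distributions. arXiv:2609.20212, 2026.

\bibitem{kwasnicki} Kwa\'snicki, M. A new class of bell-shaped functions. \emph{Trans. Amer. Math. Soc.} {\bf373} (2020), 2255--2280.

\bibitem{ln} Laforgia, A. and Natalini, P. Some inequalities for modified Bessel functions. \emph{J. Inequal. Appl.} (2010), Article 253035.

\bibitem{olver} Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W. \emph{NIST Handbook of Mathematical Functions.} Cambridge University Press, 2010.

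\bibitem{rs} Ruiz-Antol\'in, D. and Segura, J. A new type of sharp bounds for ratios of modified Bessel functions. \emph{J. Math. Anal. Appl.} {\bf443} (2016), 1232--1246.

\bibitem{sato} Sato, K. \emph{L\'evy Processes and Infinitely Divisible Distributions.} Cambridge University Press, 1999.

\bibitem{segura21} Segura, J. Monotonicity properties for ratios and products of modified Bessel functions and sharp trigonometric bounds. \emph{Results Math.} {\bf76} (2021), Article 221.

\bibitem{segura23} Segura, J. Simple bounds with best possible accuracy for ratios of modified Bessel functions. \emph{J. Math. Anal. Appl.} {\bf526} (2023), Article 127211.

\bibitem{ss} Segura, J. and Suzuki, S. Optimized bounds for the product and the ratios of modified Bessel functions. arXiv:2608.03633, 2026.

\bibitem{simon} Simon, T. Positive stable densities and the bell-shape. \emph{Proc. Amer. Math. Soc.} {\bf143} (2015), 885--895.

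\bibitem{yamazato} Yamazato, M. Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} {\bf6} (1978), 523--531.

\bibitem{yu} Yu, Y. On normal variance-mean mixtures. \emph{Statist. Probab. Lett.} {\bf121} (2017), 45--50; arXiv:1106.2333.

\end{thebibliography}

\end{document}
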